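\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\begin{document}

\title[Random vectors generating Fenchel-Orlicz norms]{On random vectors that generate Fenchel-Orlicz norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be a Young function of $d$ variables and $1\le r<p<\infty$. We determine when there is a random vector $X$ in $\R^d$ whose independent copies satisfy
\[
\|x\|_M\le \big(\E\|(\ip{x_i}{X_i})_{i=1}^n\|_p^r\big)^{1/r}\le D\|x\|_M
\]
with $D$ independent of $n$. Only the growth of $M$ along rays matters. It follows that a Fenchel-Orlicz sequence space over $\R^d$ embeds into $L_r$, $1\le r<2$, if and only if it has type $r$ and cotype $2$. For $d=1$ this is a theorem of Bretagnolle and Dacunha-Castelle. If $M(\lambda v)\ge\lambda^2M(v)$ for $0<\lambda\le1$, the space embeds into $L_1$ with distortion $O(d^3)$. If also $M(\lambda v)\le\lambda^qM(v)$ for a fixed $1<q<2$, the worst-case distortion is of exact order $d$.
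\end{abstract}

\maketitle

\section{Introduction}

Bretagnolle and Dacunha-Castelle \cite{BDC} used independent random variables to show that an Orlicz sequence space embeds into $L_r$, $1\le r<2$, exactly when its Orlicz function is equivalent to an $r$-convex and $2$-concave one. Kwapie\'n and Sch\"utt \cite{KS} later found a combinatorial approach to the symmetric subspaces of $L_1$, and Sch\"utt \cite{S} turned it into an explicit embedding. Gordon, Litvak, Sch\"utt and Werner \cite{GLSW} proved that the expected Orlicz norm of a weighted iid sequence is always equivalent to an Orlicz norm of the weights.

The inverse problem was taken up by Alonso-Guti\'errez, Christensen, Passenbrunner and Prochno \cite{ACPP}. For a smooth Orlicz function $M$ satisfying a differential inequality, they wrote down a density for which $\E\|(x_iX_i)_{i=1}^n\|_p$ is equivalent to $\|x\|_M$. Existence and uniqueness of such distributions were studied further by Astashkin, Sukochev and Zanin (see \cite{AS,ASZ} and the survey \cite{A}). Related methods have produced embeddings into $L_1$ of Musielak-Orlicz spaces \cite{P1}, Orlicz-Lorentz spaces \cite{P2} and matrix spaces \cite{PS,Sch,APP}. All these spaces have an unconditional basis.

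Here we ask which norms arise when the random variables in \cite{ACPP} are replaced by random \emph{vectors} in $\R^d$, and the products $x_iX_i$ by scalar products. The candidates are the Fenchel-Orlicz norms \cite{T}. A \emph{Young function} is an even convex function $M:\R^d\to[0,\infty)$ that vanishes exactly at $0$, and for $x=(x_i)_{i=1}^n\in(\R^d)^n$ one puts
\[
\|x\|_M=\inf\Big\{\rho>0:\sum_{i=1}^nM(x_i/\rho)\le1\Big\}.
\]
We write $\ell_M$ for the completion of the finitely supported sequences. This class is much larger than that of finite sums of Orlicz spaces. Up to isomorphism it contains many twisted sums \cite{ACK}, among them the Kalton-Peck spaces, which have no unconditional basis \cite{KP}. The idea of realizing particular twisted sums by independent random variables goes back to Kalton \cite{K}, but we know of no general criterion for $d\ge2$.

We say that $M$ is of \emph{class $(r,p)$ with constant $a\ge1$} if
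\begin{equation}\label{eq:class}
(\lambda/a)^pM(v)\le M(\lambda v)\le(a\lambda)^rM(v)\qquad\text{for }0<\lambda\le1,\ M(v)\le1.
\end{equation}
For $r=1$ the second inequality follows from convexity. The next theorem answers our question.

\begin{thm}\label{main}
Let $1\le r<p<\infty$ and let $M$ be a Young function on $\R^d$. The following are equivalent.
\begin{enumerate}[(i)]
\item There are $D<\infty$ and a random vector $X$ in $\R^d$ whose independent copies satisfy, for all $n$ and all $x\in(\R^d)^n$,
\begin{equation}\label{eq:gen}
\|x\|_M\le \big(\E\|(\ip{x_i}{X_i})_{i=1}^n\|_p^r\big)^{1/r}\le D\|x\|_M .
\end{equation}
\item $M$ is of class $(r,p)$ with some constant $a$, and
\begin{equation}\label{eq:flat}
\lim_{\lambda\downarrow0}\lambda^{-r}M(\lambda v)=0\qquad\text{for all }v\in\R^d.
\end{equation}
\end{enumerate}
Under (ii) one can take $X$ discrete and $D\le aC^d$, where $C$ is an absolute constant.
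\end{thm}

No smoothness is needed. Condition \eqref{eq:flat} takes the place of the assumption $M'(0)=0$ in \cite{ACPP}, and it disappears from the embedding result.

\begin{cor}\label{embedding}
Let $1\le r<2$ and let $M$ be a Young function on $\R^d$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\ell_M$ is isomorphic to a subspace of $L_r$.
\item $\ell_M$ has type $r$ and cotype $2$.
\item $M$ is of class $(r,2)$.
\end{enumerate}
In particular, $\ell_M$ embeds into $L_1$ if and only if it has cotype $2$.
\end{cor}

For $L_1$ a second method gives much better constants. Let $\Delta(M)$ be the infimum of the Banach-Mazur distances from $\ell_M$ to subspaces of $L_1$.

\begin{thm}\label{dimension}
Let $1<q<2$. There are absolute constants $c,C>0$ and a constant $C_q$, depending only on $q$, such that the following holds for Young functions on $\R^d$.
\begin{enumerate}[(i)]
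\item If $M$ is of class $(1,2)$ with constant $a$, then $\Delta(M)\le Cad^3$.
\item If $M$ is of class $(q,2)$ with constant $a$, then $\Delta(M)\le C_qa^2d$.
\item There is an $M$ of class $(q,2)$ with constant $1$ for which $\Delta(M)\ge cd$.
\end{enumerate}
\end{thm}

Thus the correct order in (ii) is $d$, and not the $\sqrt d$ that John's theorem might suggest. We do not know the best power of $d$ in (i).

Let us indicate where the difficulty lies. One cannot hope for an exact inversion formula as in \cite{ACPP}, since for $d\ge2$ a convex function need not be a limit of sums of convex functions of linear forms \cite{Pi}. One can approximate each dyadic level set of $M$ separately and add the resulting distributions. However, this requires \eqref{eq:class} to hold with room to spare in both exponents, since otherwise the contributions of different levels pile up. For $d=1$ one simply skips levels. For $d\ge2$ the level sets may turn as they shrink, and a level that has to be skipped in one direction may be needed in another. We overcome this in Section \ref{sec:discrete}, and deduce Theorem \ref{main} and Corollary \ref{embedding} in Sections \ref{sec:p} and \ref{sec:emb}. Theorem \ref{dimension} is proved in Sections \ref{sec:upper} and \ref{sec:lower}.

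\section{Preliminaries and Notation}

All spaces are real and $L_r=L_r[0,1]$. The letters $c,C$ denote positive absolute constants, and $A\sim B$ means $cA\le B\le CA$. We write $v\otimes v$ for the operator $y\mapsto\ip vy v$. Given $1\le r<p<\infty$, put
\[
\omega(u)=\min(1,u),\qquad \psi(u)=\min(u^r,u^p),\qquad \kappa(u)=\min(u^{1/r},u^{1/p}).
\]
Then
\begin{equation}\label{eq:psi}
u\,\psi(1/\kappa(u))=1\quad\text{and}\quad\psi(\lambda u)\le\lambda\psi(u)\qquad(u>0,\ 0\le\lambda\le1).
\end{equation}

The level sets of a Young function $M$ define norms
\[
|v|_t=\inf\{\rho>0:tM(v/\rho)\le1\},\qquad t\ge1,
\]
on $\R^d$. As functions of $t$, $|v|_t$ is non-decreasing and $|v|_t/t$ is non-increasing. For $n\in\N$, $|v|_n$ is the norm of $(v,\dots,v)\in(\R^d)^n$. If $M(v)=1/s$ and $M(\lambda v)=1/t$, then $|v|_s=1$ and $|v|_t=1/\lambda$. Hence \eqref{eq:class} is equivalent to
\begin{equation}\label{eq:gauge}
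a^{-1}(t/s)^{1/p}|v|_s\le|v|_t\le a(t/s)^{1/r}|v|_s\qquad(1\le s\le t),
\end{equation}
and \eqref{eq:flat} is equivalent to $t^{-1/r}|v|_t\to0$ as $t\to\infty$. To obtain \eqref{eq:gauge} with $a=4D$ it is enough to know that
\begin{equation}\label{eq:integers}
D^{-1}k^{1/p}|v|_n\le|v|_{kn}\le Dk^{1/r}|v|_n\qquad(k,n\in\N),
\end{equation}
as one sees by taking $n=\lfloor s\rfloor$ and $k=\lfloor t/n\rfloor$.

The next estimate is a known form of Rosenthal's inequality (see \cite{JS,GLSW,MS}). We include a proof to fix the constants.

\begin{lemma}\label{rosenthal}
Let $Z=(Z_1,\dots,Z_n)$ have independent non-negative coordinates with finite $r$-th moments, and let $\rho_0=\inf\{\rho>0:\sum_i\E\psi(Z_i/\rho)\le1\}$. Then
\[
\rho_0/3\le(\E\|Z\|_p^r)^{1/r}\le2\rho_0 .
\]
\end{lemma}

\begin{proof}
Replacing $Z_i$ by $Z_i^r$ and $p$ by $p/r$, we may assume $r=1$. If $\sum_i\E\psi(Z_i)\le1$, then
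\[
\E\|Z\|_p\le\sum_i\E Z_i1_{\{Z_i\ge1\}}+\Big(\sum_i\E Z_i^p1_{\{Z_i<1\}}\Big)^{1/p}\le2.
\]
Conversely, suppose $\E\|Z\|_p\le1/3$. The event $G_i=\{\sum_{j\ne i}Z_j^p<1\}$ is independent of $Z_i$ and has probability at least $2/3$. If some $G_i$ occurs, then $\sum_j\psi(Z_j)\le Z_i+\sum_{j\ne i}Z_j^p\le2\|Z\|_p$. Therefore
\[
\frac23\sum_i\E\psi(Z_i)\le\E\sum_i\psi(Z_i)1_{G_i}\le\frac23 .
\]
Both estimates follow by homogeneity.
\end{proof}

For a random vector $X$ we denote the middle term of \eqref{eq:gen} by $\|x\|_X$ and put
\[
M_X(v)=\E\psi(|\ip vX|).
\]
If \eqref{eq:gen} holds, we say that $X$ \emph{generates $M$ with distortion $D$}. By \eqref{eq:psi}, $M_X(\lambda v)\le\lambda M_X(v)$ for $0\le\lambda\le1$.

\begin{lemma}\label{compare}
If $M_X(v/B)\le M(v)\le M_X(Av)$ whenever $M(v)\le1$, then $3AX$ generates $M$ with distortion $6AB$.
\end{lemma}

\begin{proof}
Since $M_X$ is finite near $0$, $X$ has a finite $r$-th moment. If $\|x\|_M=1$, then $\sum_iM_X(x_i/B)\le1\le\sum_iM_X(Ax_i)$. So Lemma \ref{rosenthal} applies to $Z_i=|\ip{x_i}{X_i}|$ with $1/A\le\rho_0\le B$.
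\end{proof}

\section{A discretization result}\label{sec:discrete}

A family of norms $K(\tau,\cdot)$, $\tau\ge1$, on a vector space $V$ will be called \emph{admissible} if, for each $v$, $K(\tau,v)$ is non-decreasing in $\tau$, while $K(\tau,v)/\tau$ is non-increasing and tends to $0$. For $d=1$ the following proposition is the classical discretization of a quasi-concave function from interpolation theory \cite{BK}. That construction is the first step of our proof.

\begin{proposition}\label{discrete}
Let $K$ be admissible on a $d$-dimensional space $V$. There is an at most countable family of pairs $(\sigma_j,y_j)\in[1,\infty)\times V^*$ with $\sum_j1/\sigma_j\le2d$ such that, for all $\tau\ge1$ and $v\in V$,
\[
K(\tau,v)\le\max_j\omega(\tau/\sigma_j)|y_j(v)|\le\sum_j\omega(\tau/\sigma_j)|y_j(v)|\le400^dK(\tau,v).
\]
\end{proposition}

\begin{proof}
We use induction on $d$, starting with the empty family for $d=0$. Fix $0\ne f\in V^*$, let $H=\ker f$, and put
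\[
\phi(\tau)=\min\{K(\tau,e):f(e)=1\}.
\]
This function is positive and non-decreasing, and $\phi(\tau)/\tau$ decreases to $0$. In particular, $\phi$ is continuous.

\emph{Step 1: the quotient $V/H$.} Let $\rho_0=1$ and suppose $\rho_l$ is defined. If there is $\tau_l>\rho_l$ with $\phi(\tau_l)=2\phi(\rho_l)$, let $e_l$ attain the minimum defining $\phi(\tau_l)$, and choose $\rho_{l+1}>\tau_l$ with
\[
\frac{\phi(\rho_{l+1})}{\rho_{l+1}}=\frac{\phi(\tau_l)}{2\tau_l}.
\]
Otherwise put $\rho_{l+1}=\infty$ and stop. In that case the sets $\{e:f(e)=1,\ K(\tau,e)\le2\phi(\rho_l)\}$ are non-empty, compact and decreasing in $\tau$, and we take $e_l$ in their intersection. Considering $\tau\le\tau_l$ and $\tau\ge\tau_l$ separately in the first case, we obtain in both cases
\begin{equation}\label{eq:lift}
K(\tau,e_l)\le2\phi(\tau)\qquad(\rho_l\le\tau\le\rho_{l+1}).
\end{equation}
The same distinction gives the first inequality in
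\begin{equation}\label{eq:scalar}
\tfrac12\phi(\tau)\le\max_l\omega(\tau/\rho_l)\phi(\rho_l)\le\sum_l\omega(\tau/\rho_l)\phi(\rho_l)\le4\phi(\tau),
\end{equation}
where only finite $\rho_l$ are counted. The last inequality holds because at each step $\phi(\rho_l)$ at least doubles and $\phi(\rho_l)/\rho_l$ at least halves. This also shows that $\rho_{l+1}\ge4\rho_l$, so $\sum_l1/\rho_l\le2$.

\emph{Step 2: extension from $H$.} Let $(\sigma_j,y_j)$ be a family for the restriction of $K$ to $H$, and put $L=400^{d-1}$. If $\rho_i\le\sigma_j<\rho_{i+1}$, extend $y_j$ to $V$ by setting $y_j(e_i)=0$. For $l\ge1$ the vector $h_l=e_l-e_{l-1}$ lies in $H$, and $K(\rho_l,h_l)\le4\phi(\rho_l)$ by \eqref{eq:lift}.

Fix $\tau$, say $\rho_k\le\tau<\rho_{k+1}$. With $i$ as above, $|y_j(e_k)|$ is at most the sum of $|y_j(h_l)|$ over $\min(i,k)<l\le\max(i,k)$. For these $l$ the point $\rho_l$ lies between $\sigma_j$ and $\tau$, so that
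\[
\omega(\tau/\sigma_j)=\omega(\tau/\rho_l)\,\omega(\rho_l/\sigma_j).
\]
The induction hypothesis at the points $\rho_l$ and \eqref{eq:scalar} now give
\begin{equation}\label{eq:extension}
\sum_j\omega(\tau/\sigma_j)|y_j(e_k)|\le\sum_{l\ge1}\omega(\tau/\rho_l)\sum_j\omega(\rho_l/\sigma_j)|y_j(h_l)|\le16L\phi(\tau).
\end{equation}

\emph{Step 3: conclusion.} Given $v\in V$, put $h=v-f(v)e_k\in H$ and $b=|f(v)|\phi(\tau)$. Then $b\le K(\tau,v)$ and $|K(\tau,v)-K(\tau,h)|\le2b$. The induction hypothesis for $h$, together with \eqref{eq:extension}, yields
\begin{align*}
\sum_j\omega(\tau/\sigma_j)|y_j(v)|&\le19LK(\tau,v),\\
K(\tau,v)&\le\max_j\omega(\tau/\sigma_j)|y_j(v)|+18Lb.
\end{align*}
Our new family consists of the pairs $(\sigma_j,2y_j)$ and $(\rho_l,72L\phi(\rho_l)f)$. By \eqref{eq:scalar}, the terms of the second kind have maximum at least $36Lb$ and sum at most $288Lb$. Hence the maximum over the new family is at least $K(\tau,v)$, and the sum is at most $326LK(\tau,v)$.
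\end{proof}

\section{The distribution for $\ell_p$-norms}\label{sec:p}

Let $M$ be of class $(r,p)$ with constant $a$. Put $\theta=1/r-1/p$ and
\begin{equation}\label{eq:K}
K(\tau,v)=\sup_{s\ge1}\omega(\tau/s^\theta)s^{-1/p}|v|_s .
\end{equation}
Since $t^{1/p}K(t^\theta,v)=\sup_s\kappa(t/s)|v|_s$, it follows from \eqref{eq:gauge} that
\begin{equation}\label{eq:Kequiv}
|v|_t\le t^{1/p}K(t^\theta,v)\le a|v|_t\qquad(t\ge1).
\end{equation}
If \eqref{eq:flat} holds, then $K$ is admissible, and we can read off the distribution from Proposition \ref{discrete}.

\begin{proof}[Proof of Theorem \ref{main}]
(ii)$\Rightarrow$(i). Apply Proposition \ref{discrete} to \eqref{eq:K} and regard the $y_j$ as vectors in $\R^d$. Put $s_j=\sigma_j^{1/\theta}\ge\sigma_j$. Let
\[
X=s_j^{1/p}y_j\quad\text{with probability}\quad\frac1{2ds_j},
\]
and let $X=0$ with the remaining probability. Suppose $M(v)=1/t\le1$. By \eqref{eq:Kequiv}, the numbers
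\[
b_j=t^{1/p}\omega(t^\theta/\sigma_j)|\ip v{y_j}|=\kappa(t/s_j)\,|\ip v{s_j^{1/p}y_j}|
\]
satisfy $\max_jb_j\ge1$ and $\sum_jb_j\le B:=400^da$. Moreover, for $\lambda>0$,
\[
2d\,t\,M_X(\lambda v)=\sum_j\frac t{s_j}\,\psi\Big(\frac{\lambda b_j}{\kappa(t/s_j)}\Big).
\]
By \eqref{eq:psi}, the $j$-th term is at least $1$ if $\lambda b_j\ge1$, and at most $\lambda b_j$ if $\lambda b_j\le1$. Taking $\lambda=1$ and $\lambda=1/B$, we obtain
\[
M_X(v/B)\le M(v)\le2dM_X(v)\le M_X(2dv).
\]
Lemma \ref{compare} gives (i) with $D=12d\,400^da$.

(i)$\Rightarrow$(ii). Fix $v$ and let $g(n)=\|(v,\dots,v)\|_X$, with $n$ entries. If $Y_1,\dots,Y_k$ are independent copies of $\|(\ip v{X_i})_{i=1}^n\|_p^r$, then $g(kn)^r=\E\|(Y_l)_{l=1}^k\|_{p/r}$. Jensen's inequality and the triangle inequality give
\[
k^{1/p}g(n)\le g(kn)\le k^{1/r}g(n),
\]
and \eqref{eq:integers} follows. Since $\E|\ip vX|^r<\infty$, dominated convergence shows that $nM_X(v/(\varepsilon n^{1/r}))\to0$ for each $\varepsilon>0$. By Lemma \ref{rosenthal}, $|v|_n\le g(n)=o(n^{1/r})$, which gives \eqref{eq:flat}.
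\end{proof}

\begin{rmk}
Lemma \ref{rosenthal} does not require identical distributions. So if $M_1,\dots,M_n$ satisfy (ii) with a common constant $a$, the same construction gives independent random vectors that generate the Musielak-type norm with modular $\sum_iM_i(x_i)$.
\end{rmk}

\section{Fenchel-Orlicz spaces that embed into $L_r$}\label{sec:emb}

Let $p=2$ and suppose that $X$ generates $M$ with distortion $D$. Realize copies $X_i$ of $X$ and random signs $\varepsilon_i$, all independent, on $[0,1]$. By Khintchine's inequality,
\begin{equation}\label{eq:map}
x\mapsto\sum_i\varepsilon_i\ip{x_i}{X_i}
\end{equation}
extends to an embedding of $\ell_M$ into $L_r$ with distortion at most $\sqrt2D$.

\begin{proof}[Proof of Corollary \ref{embedding}]
The space $L_r$ has type $r$ and cotype $2$, so (i) implies (ii). Applying the type and cotype inequalities to $k$ disjoint copies of $(v,\dots,v)\in(\R^d)^n$ gives \eqref{eq:integers} with $p=2$. Thus (ii) implies (iii).

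Assume (iii) and consider the seminorm $\nu(v)=\limsup_{t\to\infty}t^{-1/r}|v|_t$. By \eqref{eq:gauge} and \eqref{eq:class}, $(\nu(v)/a)^r\le M(v)\le(a|v|_1)^r$ whenever $M(v)\le1$. Hence
\[
a^{-1}\Big(\sum_i\nu(x_i)^r\Big)^{1/r}\le\|x\|_M\le a\Big(\sum_i|x_i|_1^r\Big)^{1/r}.
\]
Write $\R^d=V_0\oplus V_1$ with $V_0=\ker\nu$. On $V_1$ the norms $\nu$ and $|\cdot|_1$ are equivalent. So the coordinatewise projection onto $V_1$ is bounded on $\ell_M$, and $\ell_M$ is isomorphic to $\ell_{M|V_0}\oplus\ell_r(V_1)$. The second summand embeds into $L_r$. So does the first, by Theorem \ref{main} and \eqref{eq:map}, because the restriction of $M$ to $V_0$ satisfies \eqref{eq:flat}.
\end{proof}

\section{The dependence on the dimension}\label{sec:upper}

From now on $r=1$ and $p=2$. The random vector will be a mixture of Gaussian vectors, and to define it we need to approximate nested convex bodies by \emph{nested} ellipsoids. A bound for this problem that depends on the aspect ratio of the bodies is given, by an online algorithm, in \cite{MMO}. We need one that depends only on $d$. The proofs of the next two lemmas use an estimate for triangular matrices, Lemma \ref{triangular} in the Appendix.

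\begin{lemma}\label{nested}
Let $F_0\le F_1\le\dots$ be norms on $\R^d$. There are quadratic forms $Q_0\le Q_1\le\dots$ with $F_k^2\le Q_k\le25d^2F_k^2$ for all $k$.
\end{lemma}

\begin{proof}
By compactness it suffices to find forms $0\le Q_0\le Q_1\le\dots$ that satisfy finitely many given conditions
\[
Q_{k_i}(v_i)\ge F_{k_i}(v_i)^2\quad(i\in A),\qquad Q_{k_j}(v_j)\le25d^2F_{k_j}(v_j)^2\quad(j\in B),
\]
where $A$ and $B$ are disjoint and all vectors are non-zero. Suppose this is impossible. Separation in $\R^{A\cup B}$ gives non-negative multipliers, not all zero. We discard the zero ones and absorb the others into the vectors. Then, for all $0\le Q_0\le Q_1\le\dots$,
\[
\sum_{i\in A}Q_{k_i}(v_i)-\sum_{j\in B}Q_{k_j}(v_j)\le\alpha-25d^2\beta,
\]
where $\alpha=\sum_AF_{k_i}(v_i)^2$, $\beta=\sum_BF_{k_j}(v_j)^2$ and $\alpha+\beta>0$. By homogeneity, $\alpha\ge25d^2\beta$ and the left side is never positive.

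Number $A\cup B$ as $1,\dots,n$ in order of increasing $k_l$, with $A$ before $B$ in case of ties. Testing with $Q_k=1_{\{k\ge m\}}\ip\cdot y^2$ shows that
\[
R_l:=\sum_{j\in B,\,j\ge l}v_j\otimes v_j-\sum_{i\in A,\,i\ge l}v_i\otimes v_i\ge0\qquad(1\le l\le n+1).
\]
The assignments
\begin{align*}
(R_{j+1}^{1/2}y,\ip{v_j}y)&\mapsto R_j^{1/2}y&&(j\in B),\\
R_{i+1}^{1/2}y&\mapsto(R_i^{1/2}y,\ip{v_i}y)&&(i\in A)
\end{align*}
preserve Euclidean norms. They extend to linear contractions $\R^d\oplus\R\to\R^d$ and $\R^d\to\R^d\oplus\R$, respectively. As in the state space realizations of systems theory, start with the state $0\in\R^d$ and apply these maps in the order $n,\dots,1$, reading one scalar at each $j\in B$ and writing one at each $i\in A$. This defines a contraction $T:\ell_2(B)\to\ell_2(A)$ with $T_{ij}=0$ for $i>j$. Each submatrix $(T_{ij})_{i\le l\le j}$ factors through the state, so it has rank, and hence trace norm, at most $d$.

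Since $R_{n+1}=0$, the input $(\ip{v_j}y)_{j\in B}$ produces the output $(\ip{v_i}y)_{i\in A}$. Thus $v_i=\sum_jT_{ij}v_j$, and
\[
F_{k_i}(v_i)\le\sum_{j}|T_{ij}|F_{k_j}(v_j)
\]
because the norms increase. Lemma \ref{triangular} gives $\alpha\le16d^2\beta$, a contradiction.
\end{proof}

The next lemma is needed only for part (i) of Theorem \ref{dimension}. Formula \eqref{eq:inverse} in its proof is a matrix case of the classical fact that the reciprocal of a Stieltjes function is a complete Bernstein function \cite{SSV}.

\begin{lemma}\label{increasing}
Let $K$ be admissible on $\R^d$. There are norms $F_0\le F_1\le\dots$ with
\[
K(2^m,v)\le\sum_{k\ge m}2^{m-k}F_k(v)\le Cd^2K(2^m,v)\qquad(m=0,1,\dots).
\]
\end{lemma}

\begin{proof}
For a finite positive measure $\mu$ on the compact space $[1,\infty]\times S^{d-1}$ put
\[
K_\mu(\tau,v)=\int\min(\sigma,\tau)|\ip vy|\dif\mu(\sigma,y).
\]
The set $\mathcal M$ of all $\mu$ with $K_\mu\ge K$ is convex and weak$^*$-closed. We claim that for finitely many $\tau_i\ge1$ and non-zero $v_i$ spanning $\R^d$ there is $\mu\in\mathcal M$ with
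\begin{equation}\label{eq:claim}
\sum_iK_\mu(\tau_i,v_i)\le256d^2\sum_iK(\tau_i,v_i).
\end{equation}

Put $\rho_i=K(\tau_i,v_i)$ and
\[
P(\tau)=\sum_i\frac{\tau_i^2}{\tau_i^2+\tau^2}\,\frac{v_i\otimes v_i}{\rho_i}.
\]
Consider the forms $q_0(\xi)=\sum_i\rho_i\xi_i^2$ and $q_1(\xi)=\sum_i\rho_i\xi_i^2/\tau_i^2$. By least squares,
\[
\ip{P(\tau)^{-1}v}v=\min\Big\{q_0(\xi)+\tau^2q_1(\xi):\sum_i\xi_iv_i=v\Big\}.
\]
In $U=\{\xi:\sum_i\xi_iv_i=0\}$ choose a basis $(u_j)$ that is $q_1$-orthonormal and $q_0$-orthogonal, and put $\sigma_j=q_0(u_j)^{1/2}\ge1$. Let $\xi(v)$ be the solution of $\sum_i\xi_iv_i=v$ that is $q_0$-orthogonal to $U$. Write $\xi(v)=\xi'(v)+\sum_j\ip v{z_j}u_j$, where $\xi'(v)$ is $q_1$-orthogonal to $U$. Minimizing over each coordinate of $U$ gives
\begin{equation}\label{eq:inverse}
\ip{P(\tau)^{-1}v}v=q_0(\xi(v))+\tau^2q_1(\xi'(v))+\sum_j\frac{\sigma_j^2\tau^2}{\sigma_j^2+\tau^2}\ip v{z_j}^2 .
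\end{equation}
Write $q_0(\xi(v))$ and $q_1(\xi'(v))$ as sums of further squares $\ip v{z_j}^2$, and assign to these the values $\sigma_j=1$ and $\sigma_j=\infty$, respectively. For $\tau\ge1$ put
\[
v_i^\tau=\omega(\tau_i/\tau)\rho_i^{-1/2}v_i,\qquad z_j^\tau=\min(\sigma_j,\tau)z_j .
\]
Then, with coefficients $\alpha_i,\beta_j\in[\frac12,1]$ depending on $\tau$,
\begin{equation}\label{eq:frames}
P(\tau)=\sum_i\alpha_i\,v_i^\tau\otimes v_i^\tau,\qquad P(\tau)^{-1}=\sum_j\beta_j\,z_j^\tau\otimes z_j^\tau .
\end{equation}

Define $T_{ji}=\min(\sigma_j,\tau_i)\rho_i^{-1/2}\ip{v_i}{z_j}$ and $\gamma_j=\sum_i|T_{ji}|\rho_i^{1/2}$. We have $K(\tau,v_i^\tau)\le\rho_i^{1/2}$ and $|\ip{v_i^\tau}{z_j^\tau}|\le|T_{ji}|$. Expanding $v=P(\tau)P(\tau)^{-1}v$ by \eqref{eq:frames}, we get
\[
K(\tau,v)\le\sum_j\gamma_j\min(\sigma_j,\tau)|\ip v{z_j}|.
\]
So the right side is $K_\mu(\tau,v)$ for some $\mu\in\mathcal M$, and $\sum_iK_\mu(\tau_i,v_i)=\sum_j\gamma_j^2$.

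By \eqref{eq:frames}, the matrix $(\ip{v_i^\tau}{z_j^\tau})_{j,i}$ has norm at most $2$ and rank at most $d$. Its $(j,i)$ entry equals $T_{ji}$ whenever $\tau$ lies between $\sigma_j$ and $\tau_i$. Order all indices by the values $\sigma_j$ and $\tau_i$, and split $T$ into its two triangular parts. Lemma \ref{triangular} applies with $L=2d$ to one part and to the transpose of the other. Hence $(|T_{ji}|)$ has norm at most $16d$, which proves \eqref{eq:claim}.

Next, for any finitely many $(\tau_i,v_i)$ with $v_i\ne0$ there is $\mu\in\mathcal M$ such that $K_\mu(\tau_i,v_i)\le512d^2K(\tau_i,v_i)$ for each $i$. Otherwise separation would give $\lambda_i\ge0$, not all zero, with
\[
\sum_iK_\mu(\tau_i,\lambda_iv_i)\ge512d^2\sum_iK(\tau_i,\lambda_iv_i)\qquad\text{for all }\mu\in\mathcal M.
\]
This contradicts \eqref{eq:claim}, applied to the non-zero $\lambda_iv_i$ together with a basis of very short vectors. The upper estimates at $\tau=1$ for the standard basis bound the mass of $\mu$. By weak$^*$ compactness there is therefore a single $\mu$ with $K\le K_\mu\le512d^2K$. It has no mass at $\sigma=\infty$, because $K(\tau,v)/\tau\to0$. Put
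\[
F_k(v)=K(1,v)+\int_{\{\sigma\le2^k\}}\sigma|\ip vy|\dif\mu(\sigma,y).
\]
Summing a geometric series, we see that $\sum_{k\ge m}2^{m-k}F_k(v)$ lies between $K_\mu(2^m,v)$ and $2K_\mu(2^m,v)+2K(1,v)$.
\end{proof}

\begin{proposition}\label{gauss}
Let $M$ be a Young function on $\R^d$, and let $F_0\le F_1\le\dots$ be norms with
\[
|v|_{4^m}\le4^m\sum_{k\ge m}2^{-k}F_k(v)\le D|v|_{4^m}\qquad(m=0,1,\dots).
\]
Then some random vector generates $M$ with distortion $CdD$.
\end{proposition}

\begin{proof}
Take $Q_k$ from Lemma \ref{nested}, and put $Q_{-1}=0$ and $g_k=(Q_k-Q_{k-1})^{1/2}$. With probability $\frac34 4^{-k}$, $k\ge0$, let $X$ be a centered Gaussian vector for which $\ip vX$ has variance $4^kg_k(v)^2$. For a standard Gaussian variable $\gamma$ we have $\E\psi(u|\gamma|)\sim\psi(u)$. Hence
\[
M_X(v)\sim\Psi(v):=\sum_{k\ge0}\min\big(g_k(v)^2,2^{-k}g_k(v)\big).
\]
Let $M(v)=1/t$ with $4^m\le t<4^{m+1}$, and put $B=5dD$. Since $|v|_{4^m}\le1$, we have $\sum_{k\ge m}2^{-k}Q_k(v/B)^{1/2}\le4^{-m}$. Therefore
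\[
\Psi(v/B)\le Q_m(v/B)+\sum_{k>m}2^{-k}Q_k(v/B)^{1/2}\le2\cdot4^{-m}\le8M(v).
\]
For the lower estimate let $J=\{j:g_j(v)>2^{-j}\}$ and $n=m+1$. Then
\[
Q_k(v)^{1/2}\le\Psi(v)^{1/2}+\sum_{j\in J,\,j\le k}g_j(v).
\]
Since $|v|_{4^n}\ge1$, it follows that
\[
4^{-n}\le\sum_{k\ge n}2^{-k}Q_k(v)^{1/2}\le2^{1-n}\Psi(v)^{1/2}+2\Psi(v).
\]
Thus $\Psi(v)\ge4^{-n}/9\ge M(v)/36$, and Lemma \ref{compare} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dimension} (i) and (ii)]
Let $K$ be given by \eqref{eq:K}. Then \eqref{eq:Kequiv} reads $|v|_{4^k}\le2^kK(2^k,v)\le a|v|_{4^k}$.

(ii) Take $F_k=K(2^k,\cdot)$. Since $|v|_{4^k}\le a4^{(k-m)/q}|v|_{4^m}$ for $k\ge m$, Proposition \ref{gauss} applies with $D=a^2\sum_{j\ge0}4^{-j(1-1/q)}$. Now use \eqref{eq:map}.

(i) If \eqref{eq:flat} holds, Lemma \ref{increasing} provides norms for Proposition \ref{gauss} with $D=Cad^2$, and we conclude in the same way. In general, consider the Young functions
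\[
M_\varepsilon(v)=\min_{w}\big(M(v-w)+\|w\|_2^2/\varepsilon\big).
\]
They satisfy \eqref{eq:flat} and increase to $M$ as $\varepsilon\downarrow0$. The inequality $M(\lambda v)\ge(\lambda/a)^2\min(1,M(v))$ holds for all $v$ and $0<\lambda\le1$, and it passes to $M_\varepsilon$. So $M_\varepsilon$ is of class $(1,2)$ with constant $a$. Letting $\varepsilon\to0$, we see that each space $((\R^d)^n,\|\cdot\|_M)$ embeds into $L_1$ with distortion $Cad^3$. Then so does $\ell_M$, because every separable subspace of an ultrapower of $L_1$ is isometric to a subspace of $L_1$ \cite{H}.
\end{proof}

\section{The lower bound}\label{sec:lower}

We first show that the order $d$ in Lemma \ref{nested} cannot be improved, and then build the example into a Young function.

\begin{lemma}\label{haar}
There are norms $N_0\le N_1\le\dots$ and non-zero families of vectors $(u_j)$, $(w_j)$ in $\R^d$, all indexed by $0\le j<2^{d+1}$, such that
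\begin{equation}\label{eq:tails}
\sum_{j\ge l}\ip{u_j}y^2\le\sum_{j\ge l}\ip{w_j}y^2\qquad\text{for all }l\text{ and }y,
\end{equation}
while $\sum_jN_j(u_j)^2\ge(d/6)^2\sum_jN_j(w_j)^2$.
\end{lemma}

\begin{proof}
Write $j=\sum_{k=0}^dj_k2^k$ in binary, and put $j^{(k)}=\lfloor j/2^{k+1}\rfloor$ and $\eta=1/(2d)$. Define
\[
w_j=\big(j_k(-1)^{j_{k-1}}\eta^{j^{(k)}}\big)_{k=1}^d,\qquad
y_i=\big((1-i_k)(-1)^{i_{k-1}}\eta^{-i^{(k)}}\big)_{k=1}^d .
\]
If $i<j$ and the highest digit in which they differ has position $k\ge1$, let $T_{ij}=2^{-k}(-1)^{i_{k-1}+j_{k-1}}$. Let all other entries of $T$ be zero. For each dyadic interval of length at least $4$, $T$ maps the normalized Haar function of its right half to that of its left half. It vanishes on the orthogonal complement of these functions. So $T$ is an upper triangular contraction, and the vectors $u_i=\sum_jT_{ij}w_j$ satisfy \eqref{eq:tails}.

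Let $i\le j$. The $k$-th term of $\ip{w_j}{y_i}$ has modulus at most $\eta$, unless $i^{(k)}=j^{(k)}$, $i_k=0$ and $j_k=1$. This happens exactly when $k$ is the position of the highest differing digit, and then the term equals $\operatorname{sgn}T_{ij}$. Hence
\[
|\ip{w_j}{y_i}-\operatorname{sgn}T_{ij}|\le\tfrac12\qquad(i\le j).
\]
Put $N_l(v)=\max(\|v\|_\infty,\max_{i\le l}|\ip v{y_i}|)$. Then $N_j(w_j)\le3/2$, and
\[
N_i(u_i)\ge\ip{u_i}{y_i}\ge\frac12\sum_j|T_{ij}|=\frac12\#\{1\le k\le d:i_k=0\}.
\]
The average of the right side over $i$ is $d/4$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dimension} (iii)]
Let $g(s)=s^2$ for $0\le s\le1$ and $g(s)=1+\frac2q(s^q-1)$ for $s\ge1$. This function is convex and $q\le sg'(s)/g(s)\le2$. So, for every integer $R\ge2$,
\[
M(v)=\max_lR^{1-2l}g\big(R^{l-1/2}N_l(v)\big)
\]
is a Young function of class $(q,2)$ with constant $1$. As $R\to\infty$,
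\[
R^{2j}M(R^{-j}v)\to\max_{l\le j}N_l(v)^2=N_j(v)^2,
\]
since the terms with $l>j$ tend to $0$ when $q<2$. Let $x^u$ be the finite sequence that has, for each $j$, $R^{2j}$ entries equal to $R^{-j}u_j$. Define $x^w$ likewise. Then $\|x^u\|_M^2\to\sum_jN_j(u_j)^2$, and similarly for $x^w$. We fix $R$ so large that
\begin{equation}\label{eq:gap}
\|x^u\|_M\ge\frac d7\,\|x^w\|_M .
\end{equation}

We claim that, on the other hand, every integrable random vector $X$ satisfies
\begin{equation}\label{eq:nogap}
\|x^u\|_X\le18\|x^w\|_X .
\end{equation}
Fix $y$ and put $\alpha_j=|\ip{u_j}y|$, $\beta_j=|\ip{w_j}y|$ and
\[
J=\{j:\beta_j>R^j\},\qquad S_1=\sum_{j\in J}R^j\beta_j,\qquad S_2=\sum_{j\notin J}\beta_j^2.
\]
Suppose $J\ne\emptyset$ and let $l=\max J$. By \eqref{eq:tails}, $\sum_{j>l}\alpha_j^2\le S_2$ and $\alpha_j\le S_2^{1/2}+\sum_{i\in J,\,i\ge j}\beta_i$. Since $R^{2l}\le S_1$, we get
\[
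\sum_{j\le l}R^j\alpha_j\le2R^lS_2^{1/2}+2S_1\le3S_1+S_2 .
\]
Consequently,
\[
\sum_i\psi(|\ip{x_i^u}y|)=\sum_j\min(\alpha_j^2,R^j\alpha_j)\le3(S_1+S_2)=3\sum_i\psi(|\ip{x_i^w}y|).
\]
For $J=\emptyset$ this is immediate from \eqref{eq:tails}. Put $y=X/\rho$ and take expectations. Then \eqref{eq:psi} and Lemma \ref{rosenthal} give \eqref{eq:nogap}.

It remains to pass from iid sequences to arbitrary embeddings, by an averaging argument in the spirit of \cite{KS}. Let $U:\ell_M\to L_1$ satisfy $\|x\|_M\le\|Ux\|_1\le D\|x\|_M$. On finitely supported sequences, $Ux=\sum_i\ip{x_i}{f_i}$ with integrable $f_i:[0,1]\to\R^d$. Given $x\in(\R^d)^n$, take independent random signs $\varepsilon_i$ and indices $\pi_i$ uniform in $\{1,\dots,m\}$. Let $\tilde x$ be the random sequence with $\tilde x_k=\sum_{i:\pi_i=k}\varepsilon_ix_i$. Its norm is at most $\sum_i|x_i|_1$, and equals $\|x\|_M$ when the $\pi_i$ are distinct. So $\E\|\tilde x\|_M\to\|x\|_M$ as $m\to\infty$.

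For fixed $s\in[0,1]$ the vectors $f_{\pi_i}(s)$ are independent copies of one random vector $X(s)$. Khintchine's inequality therefore gives
\[
\frac1{\sqrt2}\int_0^1\|x\|_{X(s)}\dif s\le\E\|U\tilde x\|_1\le\int_0^1\|x\|_{X(s)}\dif s .
\]
Apply this to $x^u$ and $x^w$, use \eqref{eq:nogap}, and let $m\to\infty$. We obtain $\|x^u\|_M\le18\sqrt2D\|x^w\|_M$. By \eqref{eq:gap}, $D\ge cd$.
\end{proof}

\section{Appendix}

For Toeplitz matrices the following lemma corresponds to a known bound for the $\ell_1$-norm of an impulse response by the trace norm of its Hankel operator \cite{BD}. As in that setting we sum along antidiagonals, here after a change of the time scale.

\begin{lemma}\label{triangular}
Let $\{1,\dots,n\}$ be the disjoint union of $A$ and $B$, and let $(T_{ij})_{i\in A,j\in B}$ be a real matrix with $T_{ij}=0$ for $i>j$. Suppose that for every $l$ the submatrix $(T_{ij})_{i\le l\le j}$ has trace norm at most $L$. Then $(|T_{ij}|)$ has norm at most $4L$ as an operator from $\ell_2(B)$ to $\ell_2(A)$.
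\end{lemma}

\begin{proof}
Let $\xi\in\ell_2(A)$ and $\zeta\in\ell_2(B)$ be unit vectors with positive coordinates. Divide $[0,2]$ into consecutive intervals $I_1,\dots,I_n$ of lengths $\xi_i^2$ for $i\in A$ and $\zeta_j^2$ for $j\in B$. Let $\pi_{ij}(s)$ be the length of $I_i\cap(2s-I_j)$. Then $\int_0^2\pi_{ij}(s)\dif s=\xi_i^2\zeta_j^2/2$, so
\[
\sum_{i,j}|T_{ij}|\xi_i\zeta_j=2\int_0^2\sum_{i<j}|T_{ij}|\frac{\pi_{ij}(s)}{\xi_i\zeta_j}\dif s .
\]
Fix $s$ in the interior of $I_l$. If $i<j$ and $\pi_{ij}(s)>0$, then $i\le l\le j$. Moreover, $\sum_j\pi_{ij}(s)\le\xi_i^2$ and $\sum_i\pi_{ij}(s)\le\zeta_j^2$. By the Cauchy-Schwarz inequality, every matrix whose entries are bounded in modulus by $\pi_{ij}(s)/(\xi_i\zeta_j)$ is thus a contraction. Trace duality shows that the integrand is at most $L$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACPP} D. Alonso-Guti\'errez, S. Christensen, M. Passenbrunner and J. Prochno, \emph{On the distribution of random variables corresponding to Musielak-Orlicz norms}, Studia Math. 219 (2013); arXiv:1305.1442.

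\bibitem{APP} D. Alonso-Guti\'errez, M. Passenbrunner and J. Prochno, \emph{Probabilistic estimates for tensor products of random vectors}, arXiv:1404.5423.

\bibitem{ACK} G. Androulakis, C. D. Cazacu and N. J. Kalton, \emph{Twisted sums, Fenchel-Orlicz spaces and property (M)}, Houston J. Math. 24 (1998), 105--126.

\bibitem{A} S. V. Astashkin, \emph{Sequences of independent functions and structure of rearrangement invariant spaces}, Russian Math. Surveys 79 (2024), 375--457.

\bibitem{AS} S. Astashkin and F. Sukochev, \emph{Orlicz sequence spaces spanned by identically distributed independent random variables in $L_p$-spaces}, J. Math. Anal. Appl. 413 (2014), 1--19.

\bibitem{ASZ} S. Astashkin, F. Sukochev and D. Zanin, \emph{On uniqueness of distribution of a random variable whose independent copies span a subspace in $L_p$}, arXiv:1406.4950.

\bibitem{BD} S. Boyd and J. Doyle, \emph{Comparison of peak and RMS gains for discrete-time systems}, Systems Control Lett. 9 (1987), 1--6.

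\bibitem{BDC} J. Bretagnolle and D. Dacunha-Castelle, \emph{Application de l'\'etude de certaines formes lin\'eaires al\'eatoires au plongement d'espaces de Banach dans des espaces $L^p$}, Ann. Sci. \'Ecole Norm. Sup. 2 (1969), 437--480.

\bibitem{BK} Yu. A. Brudnyi and N. Ya. Krugljak, \emph{Interpolation Functors and Interpolation Spaces I}, North-Holland, 1991.

\bibitem{GLSW} Y. Gordon, A. E. Litvak, C. Sch\"utt and E. Werner, \emph{Orlicz norms of sequences of random variables}, Ann. Probab. 30 (2002), 1833--1853.

\bibitem{H} S. Heinrich, \emph{Ultraproducts in Banach space theory}, J. Reine Angew. Math. 313 (1980), 72--104.

\bibitem{JS} W. B. Johnson and G. Schechtman, \emph{Sums of independent random variables in rearrangement invariant function spaces}, Ann. Probab. 17 (1989), 789--808.

\bibitem{K} N. J. Kalton, \emph{Sequences of random variables in $L_p$ for $p<1$}, J. Reine Angew. Math. 329 (1981), 204--214.

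\bibitem{KP} N. J. Kalton and N. T. Peck, \emph{Twisted sums of sequence spaces and the three space problem}, Trans. Amer. Math. Soc. 255 (1979), 1--30.

\bibitem{KS} S. Kwapie\'n and C. Sch\"utt, \emph{Some combinatorial and probabilistic inequalities and their application to Banach space theory}, Studia Math. 82 (1985), 91--106.

\bibitem{MMO} Y. Makarychev, N. S. Manoj and M. Ovsiankin, \emph{Streaming algorithms for ellipsoidal approximation of convex polytopes}, arXiv:2206.07250.

\bibitem{MS} S. Montgomery-Smith, \emph{Rearrangement invariant norms of symmetric sequence norms of independent sequences of random variables}, arXiv:math/0106114.

\bibitem{Pi} I. Pinelis, \emph{Does the convex order between the distributions of linear functionals imply the convex order between the probability distributions over $\R^d$?}, arXiv:2510.04269.

\bibitem{P1} J. Prochno, \emph{Musielak-Orlicz spaces that are isomorphic to subspaces of $L_1$}, arXiv:1204.6030.

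\bibitem{P2} J. Prochno, \emph{Embeddings of Orlicz-Lorentz spaces into $L_1$}, arXiv:1902.05043.

\bibitem{PS} J. Prochno and C. Sch\"utt, \emph{Combinatorial inequalities and subspaces of $L_1$}, arXiv:1204.6025.

\bibitem{Sch} G. Schechtman, \emph{Matrix subspaces of $L_1$}, Studia Math. 215 (2013), 281--285.

\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v{c}ek, \emph{Bernstein Functions}, de Gruyter, 2010.

\bibitem{S} C. Sch\"utt, \emph{On the embedding of $2$-concave Orlicz spaces into $L^1$}, Studia Math. 113 (1995), 73--80.

\bibitem{T} B. Turett, \emph{Fenchel-Orlicz spaces}, Dissertationes Math. 181 (1980).

\end{thebibliography}

\end{document}
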